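\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,geometry}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
\textbf{\Large Which Dynamic Panel Data Models Have a\\[3pt]
Robust Random-Effects Quasi Likelihood?}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the linear dynamic panel data model, a Gaussian random-effects likelihood with a linear control function remains valid for fixed $T$ however the individual effects are related to the regressors and initial values. This paper asks which other models have a likelihood that is robust in this sense. The distribution of the effects may have any finite-dimensional specification that satisfies smoothness and moment conditions, has a nonsingular information matrix, and includes zero state dependence as an interior point. One regressor is assumed continuous. In the dynamic probit, logit, and Poisson models, no such specification is robust. In an autoregression with normal or log-gamma errors, whose lags enter through a known function of polynomial growth, a robust specification exists if and only if that function is affine. In the affine case, every robust specification contains, to first order, a control function in all $K(T-1)$ differences of the $K$ regressors. The log-gamma case yields a closed-form robust quasi likelihood for Weibull durations with lagged duration dependence. For the usual linear control function, under further regularity conditions, robustness forces a linear conditional mean whatever the outcome density.
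\end{abstract}

\section{Introduction}

A random-effects likelihood for a dynamic panel data model requires a distribution for the individual effect given the regressors and the initial values of the dependent variable. Economic theory seldom supplies one. In the linear model this does not matter. Phillips (2010, 2017) projects the effect on the regressors and initial values and treats the residual as normal. Under moment and identification conditions, the resulting quasi maximum-likelihood (QML) estimator is consistent as $N\to\infty$, with $T$ fixed, whatever the true distribution may be. Alvarez and Arellano (2004) and Kruiniger (2013) give related results for pure autoregressions. The same device, which goes back to Mundlak (1978) and Chamberlain (1984), was applied to dynamic probit, Tobit, and count models by Wooldridge (2005). It is now standard in those models, but its justification there assumes that the distribution of the effects is correctly specified.

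Can that assumption be dropped? Showing that one particular specification fails does not answer the question, because another might succeed. In the static Poisson model, for example, the specification $c_i=-\ln\sum_t\exp(\bs x_{it}'\bs\beta)+a_i$ reproduces the conditional likelihood estimator, whatever fixed distribution is assigned to $a_i$. There are similar equivalences for the static logit model (Lindsay et al.\ 1991; Neuhaus et al.\ 1994; Rice 2004). Moreover, moment conditions that are free of the effects exist in dynamic additive, count, and logit models (Arellano and Bond 1991; Wooldridge 1997; Honor\'e and Weidner 2025). One might therefore hope to find a robust likelihood for these models by a suitable choice of control function and mixing distribution.

The main result of this paper, Theorem 2, settles the question for five families of models. It covers every regular finite-dimensional specification whose parameter space includes zero state dependence, provided one regressor is continuous. The specification may depend nonlinearly on the regressors, the initial values, and the common parameters. For the probit, logit, and Poisson models, none is robust, for any $T\geq2$. For autoregressions with normal or log-gamma errors, a robust one exists exactly when the autoregression is linear.

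The paper makes three further contributions. Theorem 1 treats an arbitrary outcome density together with the usual linear control function. Under regularity conditions, robustness then requires a linear conditional mean and constant Fisher information. Theorem 3 characterizes the robust specifications for the two linear models and shows that they need at least $K(T-1)$ nuisance parameters. Theorem 4 gives the robust likelihood for log-gamma errors, which I have not seen elsewhere. It applies to the Weibull mixed proportional hazards model with lagged log durations as regressors.

These results are converses of the kind that Gouri\'eroux et al.\ (1984) proved for cross-sectional quasi likelihoods. The closest panel data work is Arellano and Bonhomme (2009), who determine when a random-effects estimator has no bias of order $1/T$. The question here is whether the bias vanishes at a fixed $T$. The proofs use an integrability obstruction related to the one that limits orthogonal parameterizations (Cox and Reid 1987; Lancaster 2002; Dhaene and Jochmans 2016). Nuisance parameters can absorb that obstruction, as they do in the linear model, so the task is to count how many are needed. The idea of counting them with commutators is borrowed from work on finite-dimensional filters (Hazewinkel and Marcus 1982).

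\section{Robust Random-Effects QML}

Observations are independent and identically distributed across individuals, and the subscript $i$ is dropped. Let $T\geq2$, $p\geq1$, and $K\geq1$. Set $\bs y=(y_1,\ldots,y_T)'$, $\bs y^o=(y_0,\ldots,y_{1-p})'$, and $\bs z=(\bs x_1',\ldots,\bs x_T',\bs y^{o\prime})'$, where $\bs x_t$ is $K\times1$. Given $\bs z$, the effect $c$, and earlier outcomes, $y_t$ has density
\begin{equation}
f(y_t\mid m_t+c),\qquad m_t=\sum_{j=1}^p\delta_j\,k(y_{t-j})+\bs x_t'\bs\beta. \label{model}
\end{equation}
The density $f$ is positive and smooth in its index, and it is known apart from a possible scale parameter $\sigma$. Its dominating measure is written $dy$. The function $k$ is known and not constant. The common parameter $\bs\varphi$ consists of $\bs\delta$, $\bs\beta$, and $\sigma$ if present. Let $F=\prod_tf(y_t\mid m_t+c)$, and let $E_c$ denote expectation under $F$, given $\bs z$ and $c$.

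A \emph{specification} is a family of distributions $\pi(dc\mid\bs z;\bs\psi)$. Here $\bs\psi=(\bs\varphi',\bs\xi')'$ ranges over an open set $\Psi$, and $\bs\xi$ contains $d<\infty$ nuisance parameters. For $\bs m\in\R^T$, set
\[
Q(\bs y,\bs m,\bs z;\bs\psi)=\int\prod_{t=1}^Tf(y_t\mid m_t+c)\,\pi(dc\mid\bs z;\bs\psi).
\]
The quasi log-likelihood $l(\bs\psi)$ is $\ln Q$ evaluated at the $m_t$ in (\ref{model}). The distribution of $\bs z$ is fixed. The following conditions are used.

\begin{description}
\item[C1:] $\bs z$ is bounded and $Var(\bs z)$ is positive definite.

\item[C2:] $Q$ is infinitely differentiable in $(\bs m,\bs\psi)$.

\item[C3:] For each point of $\Psi$, compact set $C\subset\R$, and integer $n\geq1$, the point has a neighborhood $\mathcal N$ such that $\sup_{\bs z}\int(1+M)^n\,\overline Q\,d\bs y<\infty$. Here $M(\bs y,\bs z)$ is the supremum over $\mathcal N\times C$ of the absolute $\bs\psi$-derivatives of $l$ and $\ln F$ of orders $1,\ldots,n$, and $\overline Q(\bs y,\bs z)$ is the supremum of $e^l+F$.

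\item[C4:] The information matrix $\mathcal I(\bs\psi)$ of the specification is positive definite on $\Psi$.
\end{description}

Conditions C2 and C3 permit differentiation under the integral sign.\footnote{C3 restricts $k$ as well as $\pi$. In the Poisson model it is intended for bounded or logarithmic $k$. With $k(y)=y$ and $\delta_1>0$, the required moments can fail to exist.} They do not require $\pi$ to have a density or to be continuous in $\bs z$.

Fix $\bs\psi\in\Psi$ and a conditional distribution $H(dc\mid\bs z)$ supported in one compact set for all $\bs z$. Suppose the data are generated with common parameter $\bs\varphi$ and with effects drawn from
\[
(1-\epsilon)\,\pi(dc\mid\bs z;\bs\psi)+\epsilon\,H(dc\mid\bs z).
\]
For small $\epsilon\geq0$, the expected quasi score has a unique root $\bs\psi_\epsilon=(\bs\varphi_\epsilon',\bs\xi_\epsilon')'$ near $\bs\psi$, by the implicit function theorem. The expected Hessian is negative definite near that root. Hence $\bs\psi_\epsilon$ is the almost sure limit of the QML estimator computed over a small compact neighborhood, which is the type of estimator in Phillips (2017, Theorem 1).

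Call the specification \emph{robust} if, for every $\bs\psi$ and $H$, we have $\bs\varphi_\epsilon=\bs\varphi$ for all sufficiently small $\epsilon$. This is a weak requirement, since $f$ is correct and the distribution of the effects is only slightly wrong.

\bigskip
\noindent\textbf{Lemma 1}. Under C1--C4, the following are equivalent.
\begin{description}
\item[(a)] The specification is robust.
\item[(b)] $d\bs\varphi_\epsilon/d\epsilon=\mathbf0$ at $\epsilon=0$, for every $\bs\psi$ and $H$.
\item[(c)] There are smooth functions $\bs\lambda_j:\Psi\to\R^d$ such that
\begin{equation}
E_c(D_jl)=0,\qquad D_j=\frac{\partial}{\partial\varphi_j}+\bs\lambda_j(\bs\psi)'\frac{\partial}{\partial\bs\xi}, \label{valid}
\end{equation}
for all $j$, $\bs\psi$, and $c$, and all $\bs z$ outside a single null set.
\end{description}

\noindent\textbf{Proof}. See Appendix A.
\bigskip

Lemma 1 is a standard local sensitivity calculation; compare Bonhomme and Weidner (2022). Condition (\ref{valid}) says that the adjusted scores are moment functions free of the effects, in the sense of Bonhomme (2012).

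The lemma has two useful consequences. First, a specification that is not robust has an asymptotic bias of exact order $\epsilon$ for some $\bs\psi$ and $H$. Second, a robust specification also has a protection against large departures. Let the effects have any distribution under which the scores are integrable. If $\bs\xi$ solves the expected nuisance score equations at the true $\bs\varphi$, then (\ref{valid}) shows that the entire expected score is zero.

\section{Regression Augmentation in Nonlinear Models}

This section takes $p=K=1$ and leaves $f$ arbitrary. The usual specification is
\begin{equation}
c=\mu+\theta_0k(y_0)+\sum_{t=1}^T\theta_tx_t+a,\qquad a\mid\bs z\sim G_{\bs\gamma}, \label{usual}
\end{equation}
where $G_{\bs\gamma}$ is any parametric family. Define
\[
\kappa(b)=\int k(y)f(y\mid b)\,dy,\qquad
U(c,b)=\int\frac{\partial\ln f(y\mid b)}{\partial b}\,f(y\mid b+c)\,dy,
\]
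and let $I(b)$ be the Fisher information for the index of $f(\cdot\mid b)$. Any scale parameter in $f$ is held at one value.

\bigskip
\noindent\textbf{Theorem 1}. Suppose (\ref{usual}) satisfies C1--C4 and the following conditions:
\begin{description}
\item[C5:] $k(y_0)$ is not almost surely constant. For some open interval $J$, the vector $(x_1,\ldots,x_T)$ has a density given $y_0$ that is positive on $J^T$.

\item[C6:] $\kappa$ and $U$ are finite, $U(0,b)=0$, and $\partial U(0,b)/\partial c=I(b)\in(0,\infty)$.

\item[C7:] There are a $\beta^*\neq0$ and a sequence $\bs\gamma_n$ such that $\Psi$ contains all points with $\delta=0$, $\beta=\beta^*$, $\bs\theta=\mathbf0$, $\mu\in\R$, and $\bs\gamma=\bs\gamma_n$. Moreover, let
\[
L_{nt}=\frac{\partial}{\partial b_t}\ln\int\prod_sf(y_s\mid b_s+a)\,G_{\bs\gamma_n}(da).
\]
When the $y_s$ are independent with densities $f(\cdot\mid b_s+c)$, the expectations $E(L_{nt})$ and, for $t\geq2$, $E[k(y_{t-1})L_{nt}]$ are continuous in $\bs b$. They converge to $U(c,b_t)$ and $\kappa(b_{t-1}+c)U(c,b_t)$, respectively, for all $\bs b$ and $c$.
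\end{description}
If the specification is robust, then $I$ is constant and $\kappa$ is affine.

\bigskip
\noindent\textbf{Proof}. See Appendix B.
\bigskip

The limits in C7 are the values for $a=0$. Thus C7 says that the residual effect can be made negligible, as when its variance is a free parameter.

If $\kappa$ is affine, then $k(y_t)$ obeys a linear dynamic panel data model with martingale difference errors. The usual augmentation is therefore robust only in models that are already linear. In the binary and ordered probit and logit models, the Tobit model, and the Poisson and negative binomial models, $I(b)\to0$ as $b\to-\infty$, so the necessary condition fails.

\section{Arbitrary Parametric Specifications}

Theorem 1 leaves open the possibility that the fault lies with the form of (\ref{usual}). This section removes that restriction for the following models.

\begin{description}
\item[M1:] Probit: $y_t$ is binary, with success probability $\Phi(m_t+c)$.
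\item[M2:] Logit: $y_t$ is binary, with log odds $m_t+c$.
\item[M3:] Poisson: $y_t$ has mean $\exp(m_t+c)$.
\item[M4:] Normal: $y_t=m_t+c+\sigma v_t$, with $v_t$ standard normal.
\item[M5:] Log-gamma: $y_t=m_t+c+\sigma v_t$, where $e^{v_t}$ is gamma with unit scale and known shape $\nu>0$.
\end{description}

In M4 and M5, $k$ is right-continuous and bounded by a polynomial, which allows threshold and polynomial autoregressions. When $\nu=1$, M5 is the Weibull mixed proportional hazards model for the duration $e^{y_t}$. In the static versions of M2--M5, the effect has a scalar sufficient statistic, so these are favorable cases for likelihood methods. Indeed, the normal and log-gamma are the only location families that are also one-parameter exponential families (Ferguson 1962).

Call a specification \emph{admissible} if it satisfies C2--C4, if $\Psi$ contains a point with $\bs\delta=\mathbf0$, and if, in M4 and M5, each $\pi(\cdot\mid\bs z;\bs\psi)$ has finite moments of all orders.

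\bigskip
\noindent\textbf{Theorem 2}. Assume C1 and the following condition:
\begin{description}
\item[C8:] Given the other elements of $\bs z$, the path $\bs s=(x_{11},\ldots,x_{T1})'$ of the first regressor has a density that is positive on some nonempty open set.
\end{description}
Then, for every $T\geq2$, $p\geq1$, and $K\geq1$:
\begin{description}
\item[(a)] In M1, M2, and M3, no admissible specification is robust.
\item[(b)] In M4 and M5, an admissible robust specification exists if and only if $k$ is affine.
\end{description}

\noindent\textbf{Proof}. See Appendix C.
\bigskip

The theorem applies to every open subset of $\Psi$ that meets $\bs\delta=\mathbf0$. In the negative cases, therefore, the parameter values with a first-order bias form an open set whose closure contains every point of $\Psi$ with $\bs\delta=\mathbf0$.

The reasons for failure differ across models. The probit model has no moment functions at all at $\bs\delta=\mathbf0$ and $\beta_1\neq0$, as one would expect from Chamberlain (2010). In the logit model, a robust specification must reproduce the conditional logit score at $\bs\delta=\mathbf0$. That score cannot be continued smoothly to a valid moment function at $\bs\delta\neq\mathbf0$.

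In M3--M5, condition (\ref{valid}) dictates how the working distribution must change when $\delta_1$ changes and when $\beta_1$ changes. The result depends on the order in which the two changes are made, and $\bs\xi$ must absorb the discrepancy. In a linear model the discrepancies are linear in the regressors. In the nonlinear models they generate an infinite-dimensional space, which no finite number of parameters can absorb.

\section{QML in the Linear Models}\label{linear}

Consider M4 and M5. Let $e_t=y_t-m_t$, let $\bs\iota$ be a vector of ones, and define
\[
u=\frac1T\sum_te_t\quad\text{(M4)},\qquad u=\sigma\ln\sum_t\exp(e_t/\sigma)\quad\text{(M5)},\qquad
\bs r=\frac{\bs e-u\bs\iota}{\sigma}.
\]
Under the model, $u=c+\sigma u_0$. The density $\rho$ of $u_0$ is $\mathcal N(0,1/T)$ in M4 and $\rho(a)=\exp(T\nu a-e^a)/\Gamma(T\nu)$ in M5. The statistic $u$ is complete for $c$, and $\bs r$ is independent of $(u,c,\bs z)$. In M5 the vector of $e^{r_t}$s is Dirichlet$(\nu,\ldots,\nu)$. Every specification gives
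\begin{equation}
l=-(T-1)\ln\sigma+\ln h(\bs r)+\ln R(u\mid\bs z;\bs\psi). \label{factor}
\end{equation}
Up to a constant, $\ln h$ is $-\bs r'\bs r/2$ in M4 and $\nu\bs\iota'\bs r$ in M5. The function $R=\int\sigma^{-1}\rho[(u-c)/\sigma]\,\pi(dc\mid\bs z;\bs\psi)$ is the working density of $u$. It is positive and, by C2, smooth in $(u,\bs\psi)$. Parameter derivatives of $R$ are always taken with $u$ fixed. Finally, set $w_t=\partial u/\partial e_t$, which equals $1/T$ in M4 and $e^{r_t}$ in M5.

These facts hold for any $k$. Now take $k(y)=y$. As in Phillips (2017, Appendix A), the vector of $j$th lags is $\bs A_j\bs y^o+\bs B_j(\bs X\bs\beta+\bs e)$. Here $\bs X=(\bs x_1,\ldots,\bs x_T)'$, the entries of $\bs A_j$ are polynomials in $\bs\delta$, and
\[
\bs B_j=\bs L^j\Big(\bs I-\sum_n\delta_n\bs L^n\Big)^{-1},
\]
with $\bs L$ the $T\times T$ lag matrix. Let $\bar{\bs x}$ be the time average of $\bs x_t$, and let $\Delta\bs x$ stack the $K(T-1)$ first differences. Associate with the elements of $\bs\varphi$ the functions
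\begin{equation}
\begin{gathered}
\bs a_{\bs\beta}=-\bar{\bs x},\qquad a_\sigma=-\sum_tE(w_tr_t),\\
a_{\delta_j}=-T^{-1}\bs\iota'\big[\bs A_j\bs y^o+\bs B_j\bs X\bs\beta+\{u+\sigma TE(r_1w_2)\}\bs B_j\bs\iota\big].
\end{gathered}\label{fields}
\end{equation}
The two expectations are constants, and both are zero in M4.

\bigskip
\noindent\textbf{Theorem 3}. Consider M4 or M5 with $k(y)=y$, and assume C1.
\begin{description}
\item[(a)] A specification satisfying C2--C4 is robust if and only if there are smooth $\bs\lambda_j$ such that, for almost every $\bs z$,
\begin{equation}
D_jR+\partial(a_jR)/\partial u=0\qquad\text{for all }j,\ u,\text{ and }\bs\psi. \label{transport}
\end{equation}

\item[(b)] If it is robust, then, for every $\bs\psi$ and $\bs\vartheta\in\R^{K(T-1)}$, some linear combination of the elements of $\partial l/\partial\bs\xi$ equals $-(\Delta\bs x'\bs\vartheta)\,\partial\ln R/\partial u$. This is the score for adding a multiple of $\Delta\bs x'\bs\vartheta$ to $c$. Consequently, $d\geq K(T-1)$.

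\item[(c)] In M4 with $p=1$, there is an admissible robust specification with $d=K(T-1)$.
\end{description}

Phillips (2017) observes that a control function in $\bs y^o$ alone generally fails when there are additional regressors. Part (b) shows that no other parameterization can avoid the full set of differences. The specification in part (c) has mean $(1-\delta)y_0-\bar{\bs x}'\bs\beta+\Delta\bs x'\bs\theta$. Adding a free intercept and a free variance to it gives the differenced likelihood of Hsiao et al.\ (2002), which is therefore within two parameters of the minimum.

Every $a_j$ is affine in $(u,\bs z)$. This suggests placing a location-scale model on $u$ rather than on $c$:
\begin{equation}
R(u\mid\bs z;\bs\psi)=\frac1\tau\,\rho\Big(\frac{u-\mu-\bs z'\bs\theta}{\tau}\Big),\qquad\bs\xi=(\mu,\bs\theta',\tau)'. \label{spec}
\end{equation}
In M4 this is the augmented Gaussian likelihood of Phillips (2010). In M5 it gives
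\begin{equation}
l=const-(T-1)\ln\sigma-\ln\tau+\frac\nu\sigma\sum_t(e_t-u)+T\nu\varrho-e^{\varrho},\qquad
\varrho=\frac{u-\mu-\bs z'\bs\theta}{\tau}. \label{weibull}
\end{equation}

\bigskip
\noindent\textbf{Theorem 4}. Let $k(y)=y$.
\begin{description}
\item[(a)] In M4 and M5, (\ref{spec}) with $\tau>\sigma$ is generated by a distribution for $c$. Under C1, its restriction to a small neighborhood of any point with $\tau>\sigma$ and $\bs\delta$, $\bs\beta$, $\bs\theta$ equal to zero is admissible and robust.

\item[(b)] Suppose M5 holds at $\bs\varphi_0$. Let $(c,\bs z)$ have any joint distribution with an everywhere finite moment generating function and with $Var(\bs z)$ positive definite. Define $l$ by (\ref{weibull}) for all $\tau>0$. Then $E[l(\bs\varphi_0,\bs\xi)]$ has a unique maximizer $\bs\xi_0$, and $\tau_0\geq\sigma_0$. At $\bs\psi_0=(\bs\varphi_0',\bs\xi_0')'$ we have $E(\partial l/\partial\bs\psi)=\mathbf0$.

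If the expected Hessian $\bs H_0$ at $\bs\psi_0$ is negative definite, then the QML estimator $\widehat{\bs\psi}$ over a sufficiently small closed ball about $\bs\psi_0$ converges almost surely to $\bs\psi_0$, and
\[
\sqrt N(\widehat{\bs\psi}-\bs\psi_0)\overset{d}{\to}\mathcal N(\mathbf0,\bs H_0^{-1}\mathcal I_0\bs H_0^{-1})\qquad(N\to\infty,\ T\text{ fixed}),
\]
where $\mathcal I_0$ is the variance-covariance matrix of the score at $\bs\psi_0$.
\end{description}

\noindent\textbf{Proof}. Theorems 3 and 4 are proved in Appendix D.
\bigskip

The Hessian condition is the same one that Phillips (2017) imposes. When (\ref{spec}) is correct and C4 holds, the estimator is the ML estimator of a parametric submodel. By the convolution theorem, no estimator that is regular under unrestricted effects then has a smaller asymptotic variance. Unlike Gaussian QML, however, its validity has been shown only when the error distribution is correct.

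The use of extra location and scale parameters to restore consistency appears in Newey and Steigerwald (1997) and Gouri\'eroux et al.\ (2019). Here they are attached to a sufficient statistic that itself depends on $\bs\varphi$. For other fixed-effects methods for repeated durations, see Chamberlain (1985) and Bonhomme et al.\ (2025).

\section{Conclusions}

Among the five families studied here, and given a continuous regressor, only the linear autoregressions have an admissible robust random-effects likelihood. In those models the control function must include all differences of the regressors, and a robust likelihood exists for log-gamma as well as normal errors. In the nonlinear models, adding finitely many parameters may reduce the bias, but no admissible specification eliminates it for all distributions of the effects.

Theorem 2 does not address sieve estimators, criteria that are not random-effects likelihoods, or specifications whose information matrix is singular wherever $\bs\delta=\mathbf0$. For outcome densities other than M1--M5, only the usual specification (\ref{usual}) has been treated. Whether linear models with other error densities have robust random-effects likelihoods is left open.

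\newpage
\section*{Appendix A: Lemma 1 Proof}

By C2 and C3, $\mathcal I$ is smooth. Under the specification, the score has mean zero given $\bs z$ and the expected Hessian is $-\mathcal I$. Clearly (a) implies (b).

Assume (b). Let $\bs\lambda_j$ be the $j$th column of $-\mathcal I_{\xi\xi}^{-1}\mathcal I_{\xi\varphi}$, and let $\bs g(\bs z,c)$ have elements $E_c(D_jl)$. Implicit differentiation and partitioned inversion give
\[
\frac{d\bs\varphi_\epsilon}{d\epsilon}\Big|_{\epsilon=0}
=(\mathcal I_{\varphi\varphi}-\mathcal I_{\varphi\xi}\mathcal I_{\xi\xi}^{-1}\mathcal I_{\xi\varphi})^{-1}\,E\int\bs g(\bs z,c)\,H(dc\mid\bs z).
\]
Let $H$ be a point mass at $c_1$ when $\bs z\in A$ and at $c_2$ otherwise. Subtracting the equation for $A=\emptyset$ gives $E[1_A\{\bs g(\bs z,c_1)-\bs g(\bs z,c_2)\}]=\mathbf0$ for every measurable $A$. By continuity in $c$, the function $\bs g(\bs z,\cdot)$ is constant for almost every $\bs z$. Its average under $\pi(\cdot\mid\bs z;\bs\psi)$ is zero, so it vanishes. Applying this on a countable dense subset of $\Psi$ and using continuity in $\bs\psi$ gives a single null set. This proves (c).

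Assume (c). Because $\mathcal I_{\xi\xi}$ is nonsingular, for small $\epsilon$ the expected nuisance score at the true $\bs\varphi$ has a root near $\bs\xi$. By (\ref{valid}), the remaining expected scores vanish there too. Local uniqueness of $\bs\psi_\epsilon$ gives (a).

\section*{Appendix B: Theorem 1 Proof}

Work at a point described in C7. Put $b_t=\mu+\beta^*x_t$, so that $\bs b$ ranges over a cube, and write the true effect as $\mu+c$. Define
\[
U_{nt}(\bs b)=E(L_{nt}),\qquad U_n=\sum_tU_{nt},\qquad V_n(\bs b)=\sum_{t\geq2}E[k(y_{t-1})L_{nt}].
\]
The expected score for $\delta$ is $k(y_0)U_{n1}+V_n$. The expected scores for $\mu$, $\theta_0$, and $\theta_t$ are $U_n$ times $1$, $k(y_0)$, and $x_t$. Hence (\ref{valid}) becomes
\[
k(y_0)U_{n1}+V_n=[\alpha_0+\alpha_*k(y_0)+\bs\alpha'\bs b]\,U_n+Z_n(\bs b),
\]
where $Z_n$ is a linear combination of the expected scores for $\bs\gamma$. The coefficients depend only on $n$ and $\mu$. Both $U_n$ and $Z_n$ are symmetric functions of $\bs b$.

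Use two values of $k(y_0)$. Then compare $\bs b$ with the vector $\bs b^\dagger$ obtained by interchanging $b_1$ and $b_T$. This gives
\begin{equation}
U_{n1}=\alpha_*U_n,\qquad V_n(\bs b)-V_n(\bs b^\dagger)=(\alpha_1-\alpha_T)(b_1-b_T)U_n(\bs b). \label{swap}
\end{equation}
By C5 these identities hold almost everywhere on the cube, and by continuity they hold everywhere on it.

Take $\bs b=b\bs\iota$ and choose $c$ with $U(c,b)\neq0$, which C6 permits. Symmetry gives $U_{n1}=U_n/T$, so $\alpha_*=1/T$ for large $n$. Letting $n\to\infty$ in the first identity now gives $U(c,b_1)=T^{-1}\sum_tU(c,b_t)$ for all $c$ and all $\bs b$ in the cube. Since $\mu$ is arbitrary, $U(c,b)=U(c)$ does not depend on $b$. By C6, $I$ is constant.

Fix $c$ with $U(c)\neq0$. Then $U_n\to TU(c)$ and $V_n\to U(c)\sum_{t<T}\kappa(b_t+c)$. For $b_1\neq b_T$, the second identity in (\ref{swap}) gives
\[
\frac{\kappa(b_1+c)-\kappa(b_T+c)}{b_1-b_T}=T\lim_{n\to\infty}(\alpha_1-\alpha_T).
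\]
The right-hand side does not depend on $\bs b$. Thus $\kappa$ is affine on every translate of an interval, and hence on $\R$.

\section*{Appendix C: Theorem 2 Proof}

An affine $k$ reduces to $k(y)=y$ by rescaling $\bs\delta$ and shifting $c$. The existence claim in part (b) therefore follows from Theorem 4(a). For the remaining claims, suppose that an admissible specification is robust.

Write $\delta=\delta_1$ and $\beta=\beta_1$, and abbreviate $\partial/\partial\beta$ to $\partial_\beta$, and so on. Because $\Psi$ is open, it contains a point with $\bs\delta=\mathbf0$ and $\beta=\beta^*\neq0$. Hold the other elements of $\bs\varphi$ at their values at this point. Solve $d\bs\xi/d\beta=\bs\lambda_\beta(\bs\psi)$ near the point, and use the value of the solution at $\beta^*$ as the new nuisance parameter. This smooth reparameterization leaves $\bs\varphi$ unchanged. On a small box in $(\delta,\beta,\bs\xi)$, on which $\beta\neq0$, we then have
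\[
D_\beta=\partial_\beta,\qquad D_\delta=\partial_\delta+\bs\lambda'\partial_{\bs\xi},
\]
with $\bs\lambda$ smooth.

Except in Lemma C.1, fix the elements of $\bs z$ other than $\bs s$. By C8 and Fubini's theorem, they can be chosen so that (\ref{valid}) holds for almost every $\bs s$ in a nonempty open set $\mathcal S$. At $\delta=0$ the index $m_t$ equals $b_t=\beta s_t+o_t$, where the $o_t$ are constants. Let $\tilde s_t=s_t-\bar s$.

\bigskip
\noindent\textbf{Lemma C.1}. The model is not M1.

\bigskip
\noindent\textbf{Proof}. Let $\delta=0$. For almost every $\bs z$, the sums $\sum_{t\in A}b_t$ over subsets $A\subset\{1,\ldots,T\}$ are distinct. As $c\to-\infty$,
\[
\ln\prod_{t\in A}\Phi(c+b_t)=-|A|\,c^2/2-c\sum_{t\in A}b_t+O(\ln|c|).
\]
The ratio of any two of these $2^T$ products tends to zero or infinity, so they are linearly independent. They are the expectations of the monomials $\prod_{t\in A}y_t$, which span all functions of $\bs y$. Hence (\ref{valid}) forces $D_\beta l=0$ almost surely, contradicting C4.

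\bigskip
For M2 and M3, let $S=\sum_ty_t$. At $\delta=0$ this statistic is sufficient and complete for $c$. The quasi likelihood is the conditional probability of $\bs y$ given $S$ times a working probability $R(S\mid\bs z;\bs\psi)$. The score of the first factor has conditional mean zero. Thus (\ref{valid}) and completeness give, at $\delta=0$,
\begin{equation}
\partial_\beta R=0,\qquad\partial_\beta l=\bs s'\bs y-E(\bs s'\bs y\mid S),\qquad E(D_\delta l\mid S)=0. \label{cond}
\end{equation}
Also, applying $D_\delta$ to the identity $E_c(\partial_\beta l)=0$ gives
\begin{equation}
E_c(D_\delta\partial_\beta l)+E_c(\partial_\beta l\;\partial_\delta\ln F)=0. \label{cross}
\end{equation}

\bigskip
\noindent\textbf{Lemma C.2}. The model is not M2.

\bigskip
\noindent\textbf{Proof}. Let $\delta=0$, $\zeta=e^c$, and $q_t=e^{b_t}$. Then
\[
\partial_\delta\ln F=\sum_tk(y_{t-1})\Big(y_t-\frac{\zeta q_t}{1+\zeta q_t}\Big).
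\]
If a function of $\bs y$ does not involve $c$, then its expectation times $\prod_t(1+\zeta q_t)$ is a polynomial in $\zeta$. Since $k(1)\neq k(0)$, (\ref{cond}) and (\ref{cross}) imply that
\[
\sum_{t=2}^T\frac{\zeta q_t}{1+\zeta q_t}N_{t-1}(\zeta),\qquad\text{where}\quad
N_t(\zeta)=\sum_{S=0}^T\zeta^SP_S\,Cov(y_t,\bs s'\bs y\mid S),
\]
is a polynomial in $\zeta$. Here $P_S$ is the elementary symmetric polynomial of degree $S$ in $q_1,\ldots,q_T$. When the $q_t$ are distinct, the absence of a pole requires $N_1(-1/q_2)=0$. This quantity is real analytic in $\bs s\in\R^T$ and vanishes almost everywhere on $\mathcal S$. It therefore vanishes on all of $\R^T$.

Let $\beta s_1\to-\infty$ with the other $s_t$ fixed, and let $P_S^-$ denote the elementary symmetric polynomials in $q_2,\ldots,q_T$. The covariance in $N_1$ is zero for $S=0$ and $S=T$. For $1\leq S\leq T-1$, we have $\Pr(y_1=1\mid S)=q_1P^-_{S-1}/P_S\to0$ and
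\[
Cov(y_1,\bs s'\bs y\mid S)=\Pr(y_1=1\mid S)\,s_1\,[1+o(1)].
\]
Consequently,
\[
\frac{N_1(\zeta)}{s_1q_1}\to\sum_{S=1}^{T-1}\zeta^SP^-_{S-1}
=\zeta\prod_{t\geq2}(1+\zeta q_t)-\zeta^T\prod_{t\geq2}q_t.
\]
At $\zeta=-1/q_2$ the first product vanishes and the last term does not. This is a contradiction.

\bigskip
\noindent\textbf{Lemma C.3}. The model is not M3.

\bigskip
\noindent\textbf{Proof}. Differentiate $E_c(D_\delta l)=0$ with respect to $\beta$, and subtract (\ref{cross}). Since $\partial_\beta D_\delta-D_\delta\partial_\beta=(\partial_\beta\bs\lambda)'\partial_{\bs\xi}$, we obtain
\begin{equation}
E_c[(\partial_\beta\bs\lambda)'\partial_{\bs\xi}l]
=E_c(\partial_\beta l\;\partial_\delta\ln F)-E_c(D_\delta l\;\partial_\beta\ln F). \label{curv}
\end{equation}

Now set $\delta=0$, $\zeta=\sum_te^{c+b_t}$, and $q_t=e^{b_t}/\sum_je^{b_j}$. Then $S$ is Poisson with mean $\zeta$, and $\bs y$ given $S$ is multinomial with probabilities $q_t$. The posterior mean of $\zeta$ under the specification is
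\[
\hat\zeta(S)=(S+1)R(S+1\mid\bs z;\bs\psi)/R(S\mid\bs z;\bs\psi)>0.
\]
By (\ref{cond}), it does not depend on $\beta$. We have
\[
\partial_\delta\ln F=\sum_tk(y_{t-1})(y_t-\zeta q_t),\qquad
D_\delta l=\sum_tk(y_{t-1})[y_t-\hat\zeta(S)q_t]+g(S),
\]
where $g(S)$ collects the derivatives that act on $\pi$. These depend on $\bs y$ only through $S$, by sufficiency.

The difference $\partial_\beta\ln F-\partial_\beta l$ also depends on $\bs y$ only through $S$. By (\ref{cond}), we may therefore replace $\partial_\beta\ln F$ with $\partial_\beta l$ in (\ref{curv}). The result is
\[
E_c[(\partial_\beta\bs\lambda)'\partial_{\bs\xi}\ln R(S)]=E_c[\{\hat\zeta(S)-\zeta\}G(S)],\qquad
G(S)=\sum_{t=2}^Tq_t\,\partial_\beta E[k(y_{t-1})\mid S].
\]
Both sides converge absolutely for every $\zeta>0$. Taking $\zeta=1$ and $\zeta=2$ shows that $\sum|G(S)|/S!$ and $\sum\hat\zeta(S)|G(S)|/S!$ converge. We may thus compare coefficients of $\zeta^S$:
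\[
(\partial_\beta\bs\lambda)'\partial_{\bs\xi}\ln R(S)=\hat\zeta(S)G(S)-S\,G(S-1).
\]

Let $n$ be the smallest integer with $k(n)\neq k(0)$. Then $G(n-1)=0$ and $E[k(y_t)\mid S=n]=k(0)+[k(n)-k(0)]q_t^n$. Hence
\[
\frac{(\partial_\beta\bs\lambda)'\partial_{\bs\xi}\ln R(n)}{\hat\zeta(n)\,[k(n)-k(0)]}
=\sum_{t=2}^Tq_t\,\partial_\beta(q_{t-1}^n)\equiv W_\beta(\bs s).
\]
Fix $\bs\xi$. On the left, only the $d$-vector $\partial_\beta\bs\lambda$ depends on $\beta$, and that vector does not depend on $\bs s$. So any $d+1$ of the functions $W_\beta$ are linearly dependent almost everywhere on $\mathcal S$, and, by analyticity, on $\R^T$.

On the line $\bs s=(0,\ldots,0,s)'$ we have $\partial_\beta q_t=-sq_tq_T$ for $t<T$. Therefore
\[
W_\beta=-nsq_T\sum_{t=2}^Tq_tq_{t-1}^n\sim-Cse^{-n\beta s}\qquad(\beta s\to\infty),
\]
with $C>0$. For distinct $\beta$s of the same sign, these functions are linearly independent. This is a contradiction.

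\bigskip
The rest of this appendix concerns M4 and M5 and uses the notation of Section \ref{linear}. The next lemma does not assume robustness. It holds for any smooth positive $R$ in (\ref{factor}).

\bigskip
\noindent\textbf{Lemma C.4}. Let $\varphi_j$ be an element of $\bs\delta$ or $\bs\beta$, with regressor $g_t=\partial m_t/\partial\varphi_j$. Suppose that, at the given $\bs\varphi$ and $\bs z$, each $g_t$ is a constant plus a sum of polynomially bounded functions of single errors $e_n$ with $n<t$. Set $a_j=-\sum_tE(g_tw_t\mid u,\bs z)$. Then
\begin{equation}
E(D_jl\mid u,\bs z)=[D_jR+\partial_u(a_jR)]/R. \label{proj}
\end{equation}
The same formula holds for $\sigma$, with $a_\sigma$ as in (\ref{fields}).

\bigskip
\noindent\textbf{Proof}. We have $\partial\ln h/\partial e_t=\eta_t/\sigma$, where $\eta_t=-r_t$ in M4 and $\eta_t=\nu(1-Tw_t)$ in M5. Thus
\[
D_jl=-\sum_tg_t\,(\eta_t/\sigma+w_t\,\partial_u\ln R)+D_jR/R.
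\]
Let $g$ be a polynomially bounded function of $e_n$, with $n\neq t$, and let $\chi$ be smooth with compact support. The product $h(\bs r)\chi(u)$ vanishes as $e_t\to\pm\infty$, so $\int g\,\partial_{e_t}[h(\bs r)\chi(u)]\,d\bs e=0$. The measure $\sigma^{1-T}h(\bs r)\,d\bs e$ is the product of the distribution of $\bs r$ and Lebesgue measure in $u$. Hence
\[
\int[\sigma^{-1}E(g\eta_t\mid u)\,\chi(u)+E(gw_t\mid u)\,\chi'(u)]\,du=0.
\]
Both conditional expectations are convolutions and are continuous in $u$. It follows that $E(g\eta_t\mid u)/\sigma=\partial_uE(gw_t\mid u)$, which gives (\ref{proj}).

For the scale parameter,
\[
D_\sigma l=-\Big(T-1+\sum_tr_t\eta_t\Big)\Big/\sigma-\sum_tw_tr_t\;\partial_u\ln R+D_\sigma R/R.
\]
Exchangeability gives $E(w_t)=1/T$ and $E(\eta_t)=0$. Taking $g=e_n$ above then shows that $E(r_n\eta_t)=1/T$ for $n\neq t$. Since $\sum_t\eta_t=0$, we get $E\sum_tr_t\eta_t=-(T-1)$. This proves the last claim.

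\bigskip
\noindent\textbf{Lemma C.5}. In M4 and M5, $k$ is affine.

\bigskip
\noindent\textbf{Proof}. By completeness of $u$, (\ref{valid}) makes (\ref{proj}) vanish whenever Lemma C.4 applies. For $\beta$ it applies at every $\delta$ and gives $\partial_\beta R=\bar s\,\partial_uR$. Hence $R=R^*(\omega\mid\bs z;\delta,\bs\xi)$, where $\omega=u+\beta\bar s$ and $R^*$ does not otherwise depend on $\beta$.

For $\delta$ the lemma applies at $\delta=0$, where $y_t=b_t+e_t$. Define
\[
\tilde k(a)=TE[w_2\,k(a+\sigma r_1)],\qquad
A_\beta(\omega,\bs s)=\sum_{t<T}\tilde k(\omega+\beta\tilde s_t+o_t).
\]
The function $\tilde k$ is continuous and polynomially bounded. At $\delta=0$ we obtain
\begin{equation}
\partial_\delta R^*+\bs\lambda(\beta,\bs\xi)'\partial_{\bs\xi}R^*
=T^{-1}\partial_\omega\{[k(y_0)+A_\beta]R^*\}. \label{key}
\end{equation}

\emph{Step 1: $\tilde k$ is a polynomial.} Fix $\bs\xi$ and take any $d+2$ values $\beta^{(j)}$. Choose $\alpha_j$, not all zero, with $\sum\alpha_j=0$ and $\sum\alpha_j\bs\lambda(\beta^{(j)},\bs\xi)=\mathbf0$. By (\ref{key}), $R^*\sum\alpha_jA_{\beta^{(j)}}$ is constant in $\omega$. It is also integrable, because $\pi$ has all moments, so it is zero. By continuity in $\bs s$, the functions $A_\beta$ on $\R\times\mathcal S$ span a space of dimension at most $d+1$.

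The same is true when $\tilde k$ is replaced by its convolution $k_*$ with a smooth, compactly supported kernel. A finite-dimensional space of functions is closed under pointwise limits, so that space contains the derivatives with respect to $\beta$. Fixing $\beta$, we find new coefficients, not all zero, such that
\[
\sum_{j=1}^{d+2}\alpha_j\sum_{t<T}\tilde s_t^{\,j}\,k_*^{(j)}(\omega+\beta\tilde s_t+o_t)=0.
\]
The variables $\tilde s_1,\ldots,\tilde s_{T-1}$ range over an open set. Differentiate with respect to $\tilde s_1$, and put $a=\omega+\beta\tilde s_1+o_1$. Then
\[
\sum_j\alpha_j\big[j\,\tilde s_1^{\,j-1}k_*^{(j)}(a)+\beta\,\tilde s_1^{\,j}k_*^{(j+1)}(a)\big]=0
\]
for all real $a$ and all $\tilde s_1$ in an interval. Let $j_0$ be the first index with $\alpha_{j_0}\neq0$. The coefficient of $\tilde s_1^{\,j_0-1}$ shows that $k_*^{(j_0)}=0$. So $k_*$ is a polynomial of degree at most $d+1$. Letting the kernel shrink to a point mass gives the same conclusion for $\tilde k$.

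\emph{Step 2: its degree is at most one.} Suppose the degree is $n\geq2$, and put $C_j(\bs s)=\sum_{t<T}\tilde s_t^{\,j}$. Differentiate (\ref{key}) $n$ times, and also $n-1$ times, with respect to $\beta$, and then fix $\beta$. After rescaling, we obtain operators $V_0$ and $V$ of the form $\bs v(\bs\xi)'\partial_{\bs\xi}$, with smooth coefficients, such that
\[
V_0R^*=C_n\,\partial_\omega R^*,\qquad VR^*=\partial_\omega[(C_{n-1}\omega+C_*)R^*].
\]
Here $C_*$ depends only on $\bs s$. Define $V_{j+1}=VV_j-V_jV$, which is again an operator of this form. If $V_jR^*=g(\bs s)\,\partial_\omega R^*$, then
\[
V_{j+1}R^*=g\,\partial_\omega^2[(C_{n-1}\omega+C_*)R^*]-g\,\partial_\omega[(C_{n-1}\omega+C_*)\partial_\omega R^*]
=g\,C_{n-1}\,\partial_\omega R^*.
\]
Thus $V_jR^*=C_nC_{n-1}^j\,\partial_\omega R^*$ for every $j$.

At a given $\bs\xi$, the coefficient vectors of $V_0,\ldots,V_d$ are linearly dependent. A density on $\R$ is not constant, so the functions $C_nC_{n-1}^j$, $j=0,\ldots,d$, are dependent on $\mathcal S$. But they are nonzero homogeneous polynomials of distinct degrees. This is a contradiction.

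\emph{Step 3: $k$ is affine.} Under the probability weight $Tw_2$, the variable $r_1$ is $\mathcal N(0,1-1/T)$ in M4. In M5 it is the logarithm of a Beta$(\nu,(T-1)\nu+1)$ variable. Add to it an independent $\mathcal N(0,1/T)$ variable in M4, or the logarithm of an independent Gamma$(T\nu+1)$ variable in M5. The sum has the distribution of $v_1$. Since $\tilde k$ is affine, $E[k(a+\sigma v_1)]$ is therefore affine in $a$.

Some affine function of $a+\sigma v_1$ has the same expectation for all $a$. By completeness of the normal and log-gamma location families, $k$ equals that function almost everywhere. Right continuity extends the equality to all of $\R$.

\bigskip
\noindent\textbf{Proof of Theorem 2}: Lemmas C.1--C.3 prove part (a), and Lemma C.5 proves necessity in part (b).

\section*{Appendix D: Proof of Theorems 3 and 4}

\noindent\textbf{Proof of Theorem 3}: (a) Each $\bs B_j$ is strictly lower triangular, so Lemma C.4 applies at every $\bs\varphi$. For $n\neq t$,
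\[
E(e_nw_t\mid u)=u/T+\sigma E(r_1w_2).
\]
The functions $a_j$ of that lemma are therefore those in (\ref{fields}). By completeness of $u$, (\ref{valid}) is equivalent to (\ref{transport}).

(b) Consider pairs $(V,a)$ satisfying $VR+\partial_u(aR)=0$, where $V$ is a smooth vector field on $\Psi$ and $a$ is smooth in $(u,\bs\psi)$. Such pairs may be added, and they may be multiplied by smooth functions of $\bs\psi$. If two linear operators annihilate $R$, so does their commutator. Hence the pairs $(V,a)$ and $(V^*,a^*)$ produce the pair
\[
\big(VV^*-V^*V,\ \ Va^*-V^*a+a\,\partial_ua^*-a^*\partial_ua\big).
\]

Let $\bs s$ be the path of any regressor, with coefficient $\beta$. Put $\tilde{\bs s}=\bs s-\bar s\bs\iota$ and $b(\bs\delta)=T^{-1}\bs\iota'\bs B_1\bs\iota$. The commutator of $(D_\beta,a_\beta)$ and $(D_{\delta_1},a_{\delta_1})$ is a pair $(V,g)$ in which $V$ differentiates only $\bs\xi$ and
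\[
g=-T^{-1}\bs\iota'\bs B_1\bs s+b\bar s=-T^{-1}\bs\iota'\bs B_1\tilde{\bs s}.
\]
More generally, suppose that $V$ differentiates only $\bs\xi$ and that $g$ depends only on $(\bs\delta,\bs z)$. The commutator of $(D_{\delta_1},a_{\delta_1})$ with $(V,g)$ has second component $\partial_{\delta_1}g+bg$. Subtracting $b$ times $(V,g)$ leaves a pair of the same kind with second component $\partial_{\delta_1}g$.

Since $\partial_{\delta_1}\bs B_1=\bs B_1^2$, we obtain such pairs with second components $\bs\iota'\bs B_1^n\tilde{\bs s}$, for $n=1,\ldots,T-1$. Each $\bs B_1^n$ equals $\bs L^n$ plus higher powers of $\bs L$. These components therefore span the partial sums $\bs\iota'\bs L^n\tilde{\bs s}$, and hence all linear combinations of the differences of $\bs s$.

Repeating the argument for each regressor gives, for every $\bs\vartheta$, a nuisance direction $V$ with $Vl=-(\Delta\bs x'\bs\vartheta)\,\partial_u\ln R$. By C1, these functions form a space of dimension $K(T-1)$. Thus $d\geq K(T-1)$.

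(c) Let $u$ given $\bs z$ be normal with mean and variance
\[
\bar u=(1-\delta)y_0-\bar{\bs x}'\bs\beta+\Delta\bs x'\bs\theta,\qquad\tau(\delta)^2/T,
\]
where $\tau(\delta)=\tau(0)\exp[-\int_0^\delta b(t)\,dt]$ and $\tau(0)>0$ is fixed. For $\sigma<\tau(\delta)$ this corresponds to a normal distribution for $c$, with $\bs\xi=\bs\theta$. Conditions C2 and C3 hold because $l$ is a Gaussian log density.

For a location-scale density, (\ref{transport}) reduces to $D_j\bar u=a_j|_{u=\bar u}$ and $D_j\tau=\tau\,\partial_ua_j$. For $\bs\beta$ and $\sigma$ these equations hold with $\bs\lambda_j=\mathbf0$. For $\delta$, the second holds by the definition of $\tau$. Since $T^{-1}\bs\iota'\bs A_1+(1-\delta)b=1$, the first reads
\[
D_\delta\bar u=-y_0-T^{-1}\bs\iota'\bs B_1(\bs X-\bs\iota\bar{\bs x}')\bs\beta-b\,\Delta\bs x'\bs\theta.
\]
We have $\partial_\delta\bar u=-y_0$, and the other terms are linear in $\Delta\bs x$. So a smooth $\bs\lambda_\delta$ exists.

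It remains to check C4 at, and hence near, $\delta=0$, $\bs\beta=\mathbf0$, $\bs\theta=\mathbf0$. There $u^*=u-y_0$, $\bs r$, and $\bs z$ are independent. The scores for $\bs\beta$ and $\bs\theta$ are $\sum_t\bs x_tr_t/\sigma$ and $Tu^*\Delta\bs x/\tau^2$, while the other two scores do not involve $\bs z$. By C1, a vanishing linear combination can involve only those other two. The score for $\sigma$ depends only on $\bs r$. The score for $\delta$ is a quadratic polynomial in $(u^*,\bs r)$ with cross term $-u^*(r_1/\sigma+\sigma r_T/\tau^2)$. This term is nonzero because $\tau>\sigma$. Hence the scores are linearly independent.

\bigskip
\noindent\textbf{Proof of Theorem 4}: (a) The normal distribution is self-decomposable, and so is the logarithm of a gamma variable (Shanbhag and Sreehari 1977). That is, for each $0<\gamma<1$, $u_0$ has the same distribution as $\gamma u_0+Z_\gamma$ for some $Z_\gamma$ independent of $u_0$. Therefore
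\[
c=\mu+\bs z'\bs\theta+\tau Z_{\sigma/\tau}
\]
generates (\ref{spec}). Because $u_0$ has all moments, so does $Z_\gamma$.

By (\ref{fields}), we can write $a_j=\alpha_0+\bs\alpha'\bs z+\alpha_1(u-\mu-\bs z'\bs\theta)$, with coefficients smooth in $\bs\psi$. The choice $\bs\lambda_j=(\alpha_0,\bs\alpha',\alpha_1\tau)'$ gives (\ref{transport}). By Lemma C.4,
\begin{equation}
E(D_jl\mid u,\bs z)=0\qquad\text{for all }\bs z,\ \bs\varphi,\ \mu,\ \bs\theta,\text{ and }\tau>0. \label{global}
\end{equation}

Condition C2 is clear, as is C3 in M4. In M5, locally uniformly in the parameters, $e^l$ and $F$ are $O[\exp(-\alpha\|\bs y\|-ju^+)]$ for some fixed $\alpha>0$ and every $j$. The derivatives of their logarithms are bounded by a polynomial in $\|\bs y\|$ times $\exp(Cu^+)$. Over a sufficiently small neighborhood, $u$ changes by at most $\epsilon(1+\|\bs y\|)$. Choosing first $j$ large and then $\epsilon$ small proves C3.

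To verify C4, consider a point at which $\bs\delta$, $\bs\beta$, and $\bs\theta$ are zero. There $\bs y=\bs e$ is independent of $\bs z$, and every score is affine in $\bs z$. If a linear combination of the scores vanishes, then, by C1, so does the coefficient of each element of $\bs z$. The derivative
\[
\partial l/\partial e_t=\eta_t/\sigma+w_t\,\partial_u\ln R
\]
is not a function of $u$ alone. In M5 this follows from $\partial_u\ln R<T\nu/\tau<T\nu/\sigma$.

The coefficients of the regressors thus show that the weights on $\bs\beta$ and on the corresponding elements of $\bs\theta$ are zero. The coefficients of $y_{1-p},\ldots,y_0$, taken in that order, do the same for $\delta_p,\ldots,\delta_1$ and the remaining elements of $\bs\theta$. The score for $\sigma$ is unbounded in $\bs r$ for fixed $u$, so its weight is zero too. Finally, the location and scale scores of $\rho$ are linearly independent. Thus C4 holds near the point, and (\ref{global}) and Lemma 1 give robustness.

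(b) Fix $\bs\varphi=\bs\varphi_0$ and use the parameters $(1/\tau,\mu/\tau,\bs\theta/\tau)$, in which $\varrho$ is linear. The function
\[
\ln(1/\tau)+E(T\nu\varrho-e^\varrho)
\]
is finite and strictly concave, because $u$, $1$, and the elements of $\bs z$ are linearly independent random variables. We have $T\nu\varrho-e^\varrho\leq C-\alpha|\varrho|$ for some $\alpha>0$, and $E|\varrho|$ is a norm in these parameters. So the function tends to $-\infty$ at the boundary and at infinity, and it has a unique interior maximizer. The expected nuisance scores vanish there. By (\ref{global}), so do the others.

Let $\mathcal K$ be the cumulant generating function of $\varrho$ at the maximizer. The equations for $\mu$ and $\tau$ are $E(e^\varrho)=T\nu$ and $E[\varrho(e^\varrho-T\nu)]=1$. Together they give $\mathcal K'(1)-\mathcal K'(0)=1/(T\nu)$. Now $\varrho$ is the sum of $\gamma u_0$, with $\gamma=\sigma_0/\tau_0$, and an independent variable, whose cumulant generating function is convex. Hence
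\[
\gamma\,[(\ln\Gamma)'(T\nu+\gamma)-(\ln\Gamma)'(T\nu)]\leq1/(T\nu).
\]
The left-hand side is strictly increasing in $\gamma$ and equals $1/(T\nu)$ at $\gamma=1$. Therefore $\tau_0\geq\sigma_0$.

On a sufficiently small ball about $\bs\psi_0$, the function $l$ and its first two derivatives are bounded by a multiple of $\exp(Cu^++C\|\bs z\|+\epsilon\|\bs y\|)$. Here $u$ is evaluated at $\bs\varphi_0$, and $\epsilon$ can be made as small as desired. This bound is square integrable, because $u^+$, $c$, and $\bs z$ have all exponential moments and each $|v_t|$ has some exponential moment.

If $\bs H_0$ is negative definite, then $\bs\psi_0$ uniquely maximizes $E(l)$ on a small closed ball. The uniform strong law of large numbers gives $\widehat{\bs\psi}\to\bs\psi_0$ almost surely. The central limit theorem for the score and uniform convergence of the Hessian then give the limiting distribution (Newey and McFadden 1994, Theorem 3.1).

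\newpage
\noindent\textbf{\Large References:}

\begin{description}
\item Alvarez, J., Arellano, M. (2004). Robust likelihood estimation of dynamic panel data models. CEMFI Working Paper 0421.

\item Arellano, M., Bond, S. (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. \textit{Review of Economic Studies} 58, 277-297.

\item Arellano, M., Bonhomme, S. (2009). Robust priors in nonlinear panel data models. \textit{Econometrica} 77, 489-536.

\item Bonhomme, S. (2012). Functional differencing. \textit{Econometrica} 80, 1337-1385.

\item Bonhomme, S., Dano, K., Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

\item Bonhomme, S., Weidner, M. (2022). Minimizing sensitivity to model misspecification. \textit{Quantitative Economics} 13, 907-954.

\item Chamberlain, G. (1984). Panel data. In: Griliches, Z., Intriligator, M. D. (eds.), \textit{Handbook of Econometrics}, Vol. 2. Amsterdam: North Holland, pp. 1247-1318.

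\item Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In: Heckman, J. J., Singer, B. (eds.), \textit{Longitudinal Analysis of Labor Market Data}. Cambridge: Cambridge University Press.

\item Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \textit{Econometrica} 78, 159-168.

\item Cox, D. R., Reid, N. (1987). Parameter orthogonality and approximate conditional inference. \textit{Journal of the Royal Statistical Society, Series B} 49, 1-39.

\item Dhaene, G., Jochmans, K. (2016). Likelihood inference in an autoregression with fixed effects. \textit{Econometric Theory} 32, 1178-1215.

\item Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. \textit{Annals of Mathematical Statistics} 33, 986-1001.

\item Gouri\'eroux, C., Monfort, A., Trognon, A. (1984). Pseudo maximum likelihood methods: Theory. \textit{Econometrica} 52, 681-700.

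\item Gouri\'eroux, C., Monfort, A., Zako\"{\i}an, J.-M. (2019). Consistent pseudo-maximum likelihood estimators and groups of transformations. \textit{Econometrica} 87, 327-345.

\item Hazewinkel, M., Marcus, S. I. (1982). On Lie algebras and finite dimensional filtering. \textit{Stochastics} 7, 29-62.

\item Honor\'e, B. E., Weidner, M. (2025). Moment conditions for dynamic panel logit models with fixed effects. \textit{Review of Economic Studies} 92.

\item Hsiao, C., Pesaran, M. H., Tahmiscioglu, A. K. (2002). Maximum likelihood estimation of fixed effects dynamic panel data models covering short time periods. \textit{Journal of Econometrics} 109, 107-150.

\item Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. \textit{Journal of Econometrics} 173, 175-188.

\item Lancaster, T. (2002). Orthogonal parameters and panel data. \textit{Review of Economic Studies} 69, 647-666.

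\item Lindsay, B., Clogg, C. C., Grego, J. (1991). Semiparametric estimation in the Rasch model and related exponential response models, including a simple latent class model for item analysis. \textit{Journal of the American Statistical Association} 86, 96-107.

\item Mundlak, Y. (1978). On the pooling of time series and cross section data. \textit{Econometrica} 46, 69-85.

\item Neuhaus, J. M., Kalbfleisch, J. D., Hauck, W. W. (1994). Conditions for consistent estimation in mixed-effects models for binary matched-pairs data. \textit{Canadian Journal of Statistics} 22, 139-148.

\item Newey, W. K., McFadden, D. (1994). Large sample estimation and hypothesis testing. In: Engle, R. F., McFadden, D. L. (eds.), \textit{Handbook of Econometrics}, Vol. 4. Amsterdam: North Holland, pp. 2111-2245.

\item Newey, W. K., Steigerwald, D. G. (1997). Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models. \textit{Econometrica} 65, 587-599.

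\item Phillips, R. F. (2010). Iterated feasible generalized least-squares estimation of augmented dynamic panel data models. \textit{Journal of Business \& Economic Statistics} 28, 410-422.

\item Phillips, R. F. (2017). Quasi maximum-likelihood estimation of dynamic panel data models. arXiv:1702.00662.

\item Rice, K. M. (2004). Equivalence between conditional and mixture approaches to the Rasch model and matched case-control studies, with applications. \textit{Journal of the American Statistical Association} 99, 510-522.

\item Shanbhag, D. N., Sreehari, M. (1977). On certain self-decomposable distributions. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 38, 217-222.

\item Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. \textit{Econometric Theory} 13, 667-678.

\item Wooldridge, J. M. (2005). Simple solutions to the initial conditions problem in dynamic, nonlinear panel data models with unobserved heterogeneity. \textit{Journal of Applied Econometrics} 20, 39-54.
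\end{description}

\end{document}
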